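# Strided Rotation for Word-Parallel Minwise Hashing: k One-Bit Hashes in O(d + k/w) Expected Time with Ideal Hashing and Lookup Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

*Densified one permutation hashing* (Shrivastava & Li, 2014a) turns a set of $d$ elements into $k$ aligned hash values in $O(d+k)$ time, and each value collides with probability exactly the resemblance $R$. *Fast similarity sketching* (Dahlgaard et al., 2017) also attains the accuracy of $k$ independent minwise hashes, in $O(d+k\log k)$ expected time. Applications often keep only $b$ bits of each value, so the sketch occupies about $kb/w$ machine words of $w$ bits. Both methods nevertheless spend at least one operation on every value.

We propose *strided rotation*, a scheme which produces many hash values per operation. We work on a word RAM with a constant-time fully random hash function and data-independent tables of size $O(2^{\varepsilon w})$. For every $k$ and every $b=O(w/\log^{14}w)$, the packed $b$-bit sketch is computed in $O(d+kb/w)$ expected time, which is linear in the size of the input plus the output. The collision probability stays exact. For every pair of sets, the variance is at most that of $k$ independent $b$-bit minwise hashes. We also prove a Bernstein-type tail bound, which is weaker than the Chernoff bound in the far tail.

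## 1. Introduction

Systems for search and learning often replace sparse binary vectors by short sketches, from which similarities are estimated. Packed sketches are compared a whole machine word at a time. This paper shows that they can also be built at that rate, with no bias and no increase in variance.

### 1.1. Minwise Hashing and b-Bit Sketches

We identify a binary vector with a nonempty subset of $\Omega=\{0,\dots,D-1\}$. The *resemblance* of two sets is $R=|S_1\cap S_2|/|S_1\cup S_2|$. Minwise hashing (Broder, 1997) selects the first element of a set in a random order of $\Omega$. Two sets select the same element with probability $R$. With $k$ independent orders, the fraction of collisions has variance $R(1-R)/k$, and hashing a set of size $d$ directly takes $O(dk)$ time.

Li & König (2010) proposed keeping only $b$ bits per hash. If these bits are a random fingerprint of the selected element, the collision probability is $R+(1-R)2^{-b}$. The resulting unbiased estimator has variance $\sigma_b^2/k$, where

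$$\sigma_b^2=R(1-R)+\frac{1-R}{2^b-1}.\tag{1}$$

### 1.2. One Permutation Hashing and Rotation

One permutation hashing (Li et al., 2012) sends each element to one of $k$ bins and keeps one element per bin. Shrivastava & Li (2014a) fill each empty bin from the nearest nonempty bin on its right. Their Theorem 1 states that every coordinate then collides with probability exactly $R$. The procedure takes $O(d+k)$ time.

That theorem does not bound the variance. Suppose $S_1$ has one element and $S_2\supset S_1$ has two. Rotation divides the circle of bins into two arcs of random length, and the variance tends to $1/12$ as $k$ grows.

### 1.3. Later Densification and Fast Sketching

More accurate filling rules were given by Shrivastava & Li (2014b), Shrivastava (2017), Mai et al. (2019) and Li et al. (2019). The rule of Mai et al. takes $O(k\log k)$ expected time on every input.

The work closest to ours is that of Dahlgaard et al. (2017). They throw all elements into the bins repeatedly, and each bin keeps its earliest arrival. This gives collision probability $R$ and Chernoff bounds in $O(d+k\log k)$ expected time. SuperMinHash (Ertl, 2017) takes $O(d+k\log^2k)$ expected time and roughly halves the variance for small sets.

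Christiani (2020) obtains independent weighted minwise hashes, again with a $k\log k$ term. He also computes $L$ hash table keys of length $K$ in $O(d+KL)$ expected time. Bachrach & Porat (2010) compute $k$ approximately minwise one-bit hashes in $O((d+k)\log k)$ time with explicit hash functions, and ask whether a further speedup is possible.

### 1.4. Limitation of the Existing Schemes

To our knowledge, all earlier schemes with the accuracy (1) take $\Omega(k)$ time, even when the output has only $k/w$ words. One could compute $k/w$ minwise hashes and draw $w$ fingerprint bits from each, but this multiplies the term $R(1-R)/k$ of the variance by $w$. For accuracy, a word of output should come from many elements. For speed, those elements cannot be handled one at a time.

### 1.5. Our Proposal: Strided Rotation

In the original rotation, all elements can be viewed as walking around the circle with the same unit step. In our scheme, each element walks with a small random stride, periodically takes a larger random stride, and occasionally restarts at a random bin. A bin keeps its first visitor. Because the strides are random, two elements seldom compete for the same pair of bins. Because the walks are local, a short record describes many nearby visits.

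| Scheme | Time for $k$ one-bit hashes | Accuracy |
|---|---|---|
| Independent minwise hashing | $O(dk)$ | variance $\sigma_1^2/k$ |
| Shrivastava & Li (2014a) | $O(d+k)$ | variance need not vanish |
| Dahlgaard et al. (2017) | $O(d+k\log k)$ expected | Chernoff bounds |
| This paper, with lookup tables | $O(d+k/w)$ expected | variance at most $\sigma_1^2/k$ |

Since $w\ge\log_2k$, the term depending on $k$ improves on Dahlgaard et al. by a factor $\Omega(\log^2k)$. It also falls below the cost of the original rotation.

Several ingredients are borrowed. The earliest-arrival rule is that of Dahlgaard et al. (2017), and we follow Christiani (2020) in speaking of darts. A time threshold chosen from $d$ appears in Bachrach & Porat (2010). Local probes and random strides are familiar from Bloom filters (Putze et al., 2007; Kirsch & Mitzenmacher, 2006). Tabulating small subproblems goes back to Arlazarov et al. (1970), and recursive splitting of packed lists is used, for example, by Chan & Pătraşcu (2010). Our contribution is a walk to which these techniques apply, together with a proof that its locality does not raise the variance above that of independent hashing.

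The result is asymptotic and its constants are large. The time bound holds in expectation, whereas that of the original rotation holds in the worst case. We do not recover the full Chernoff bound of Dahlgaard et al.

## 2. The Proposed Hashing Method

**Model.** We use a word RAM with $w\ge\log_2\max(D,k)$ bits per word. A set is given as a list of its $d$ distinct elements. As in Christiani (2020), a fully random hash function returns a uniform word for a given address in constant time.

For a fixed $\varepsilon\in(0,1]$, we allow lookup tables built once in $O(2^{\varepsilon w})$ time and space. They depend only on $k,b,w$. When $w=\Theta(\log D)$, their size can be made an arbitrarily small power of $D$, less than one stored permutation of $\Omega$.

We assume $b=O(w/\log^{14}w)$. Constants may depend on $\varepsilon$ and on the constant in this bound. If $k$ is below a sufficiently large constant $k_0$, we use $k$ independent minwise hashes with independent fingerprints, and Theorem 1 below is immediate. The construction and all proofs therefore assume $k\ge k_0$.

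**Parameters.** Put

$$\nu=\min(k,w),\qquad g=\lceil(\log_2\nu)^3\rceil,\qquad n=\min(k,w^{21}).$$

Call the sketch *short* if $k\le w^{21}$ and *long* otherwise. Let $M=1$ for a short sketch and $M=w^2$ for a long one. Put $m=gM$ and $Q=gm^2$. Since $k\ge k_0$, the numbers $\nu,g,m$ are as large as we wish, and

$$m\le\min(k^{1/10},\nu^3),\qquad n\le\nu^{21},\qquad \ln k\le\nu.\tag{2}$$

**The walk.** For each $x\in\Omega$ and each *round* $r=0,1,\dots$ there is an independent *batch* $(x,r)$. It consists of the following independent uniform choices:

- an offset $o\in\{0,\dots,k-1\}$;
- strides $\alpha\in\{Q,\dots,2Q-1\}$ and $\beta\in\{1,\dots,g^3\}$;
- a key $u\in[0,1)$;
- seeds $\gamma,\gamma'\in GF(2^{b'})$, where $b'=b+\lceil\log_2m\rceil$.

The batch throws $m$ *darts*, numbered $t=ag+c$ with $0\le a<M$ and $0\le c<g$. The $g$ darts with the same $a$ form a *window*. With $\Delta_t=a\alpha+c\beta$, dart $t$ has

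$$\text{bin }(o+\Delta_t)\bmod k,\qquad\text{slot }rm+t,\qquad\text{time }rm+t+u.\tag{3}$$

Its *fingerprint* is the first $b$ bits of $\gamma t+\gamma'$, with $t$ read as a field element. The fingerprints within a batch are uniform and pairwise independent.

The *winner* of bin $j$ for a set $S$ is the earliest dart thrown into that bin by an element of $S$. We define $\mathcal H_j(S)\in S$ to be the element which threw it, and $\mathcal B_j(S)\in\{0,1\}^b$ to be its fingerprint. Slot 0 is one permutation hashing with independently chosen bins. The later slots fill the empty bins.

For example, take the toy values $k=24$, $g=2$, $M=3$, with the following first round.

| Element | $(o,\alpha,\beta,u)$ | Bins in slots $0,\dots,5$ |
|---|---|---|
| $x$ | $(21,4,1,0.7)$ | 21, 22, 1, 2, 5, 6 |
| $x'$ | $(19,5,2,0.2)$ | 19, 21, 0, 2, 5, 7 |

For $S=\{x,x'\}$, bin 21 goes to $x$ by its earlier slot. Bins 2 and 5 go to $x'$ by its smaller key.

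We estimate the resemblance by

$$\hat R=\frac1k\sum_{j=0}^{k-1}1\{\mathcal H_j(S_1)=\mathcal H_j(S_2)\},\qquad
\hat R_b=\frac1k\sum_{j=0}^{k-1}\frac{1\{\mathcal B_j(S_1)=\mathcal B_j(S_2)\}-2^{-b}}{1-2^{-b}}.$$

**Theorem 1.** *In the model above, the following hold for every $k$, every $b=O(w/\log^{14}w)$, and all nonempty $S,S_1,S_2\subseteq\Omega$.*

*(i) For every $j$,*
$$\Pr(\mathcal H_j(S_1)=\mathcal H_j(S_2))=R,\qquad \Pr(\mathcal B_j(S_1)=\mathcal B_j(S_2))=R+(1-R)2^{-b}.$$

*(ii) Both estimators are unbiased, with $\operatorname{Var}\hat R\le R(1-R)/k$ and $\operatorname{Var}\hat R_b\le\sigma_b^2/k$.*

*(iii) The packed string $\mathcal B_0(S)\cdots\mathcal B_{k-1}(S)$ can be computed exactly in $O(d+kb/w)$ expected time, where $d=|S|$. The full values $\mathcal H_0(S),\dots,\mathcal H_{k-1}(S)$ can be computed in $O(d+k)$ expected time.*

Part (ii) is proved in Section 3 and part (iii) in Sections 4 and 5. We first record the geometry of a batch. For an integer $h$ with $0<|h|<k/2$, put $\kappa(h)=g^{-2}$ if $|h|<g^4$, and $\kappa(h)=1/(gm)$ otherwise.

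**Lemma 1.**

*(a) The darts of a batch lie in distinct bins of its arc $\{o,\dots,o+n-1\}\bmod k$. The bin of any fixed dart is uniform and independent of $(\alpha,\beta,u)$. For $0\le z\le m$, a batch of round $r$ hits a given bin before time $rm+z$ with probability $z/k$.*

*(b) A given bin is missed by the first $s$ slots of $d$ elements with probability at most $e^{-ds/k}$.*

*(c) For fixed $t$ and $h$, the probability that some $t'\ne t$ has $\Delta_{t'}-\Delta_t\equiv h\pmod k$ is at most $\kappa(h)$. For every choice of strides, $\sum_{s\ne t}\kappa(\Delta_t-\Delta_s)\le2/g$.*

*Proof.* The displacements $\Delta_t$ are nonnegative. They are below $g^4$ for a short sketch and below $2QM=2g^3w^6$ for a long one. In both cases they are below $n/2\le k/2$, so the congruence in (c) is an equality.

Two displacements in one window differ by a nonzero amount smaller than $g^4$. A batch has several windows only for a long sketch, and then displacements in different windows differ by more than $Q-g^4\ge g^4$. Hence the bins are distinct. Uniformity of $o$ gives the independence claim, and the hitting probability is $\sum_t\Pr(t+u<z)/k=z/k$. This proves (a).

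For $s=rm+t$ with $0\le t<m$, one element misses the bin with probability $(1-m/k)^r(1-t/k)\le e^{-s/k}$. This proves (b).

If $|h|<g^4$, there are fewer than $g$ candidates $t'$, and each determines $\beta$. Otherwise there are fewer than $m$ candidates, and each determines $\alpha$ once $\beta$ is fixed. The probabilities are at most $g/g^3$ and $m/Q$, respectively. Finally, the sum in (c) is at most $g\cdot g^{-2}+m/(gm)$. ∎

*Proof of Theorem 1(i).* Almost surely every bin is hit and all times are distinct. By symmetry, $\mathcal H_j(S_1\cup S_2)$ is uniform on the union. If it lies in $S_1\cap S_2$, the same dart wins for both sets. Otherwise it is selected by one set and absent from the other. The two winners then belong to different batches, so their fingerprints are independent and uniform. ∎

## 3. Resemblance Estimation

Write $U=S_1\cup S_2$, $A=S_1\cap S_2$ and $f=|U|$. If $f=1$, both estimators equal $R=1$, so we assume $f\ge2$.

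**Theorem 2.** *For $k\ge k_0$ there is a number $\phi\le1$, depending on the sets only through $f$, such that*

$$\operatorname{Var}\hat R=\phi\,\frac{R(1-R)}k,\qquad
\operatorname{Var}\hat R_b=\phi\,\frac{R(1-R)}k+\frac{1-R}{k(2^b-1)}.$$

*If $f\le k$, then $\phi\le\frac12+\frac f{4k}+\frac{10}g$.*

Theorem 2 implies Theorem 1(ii). It also shows that, for $f=o(k)$, the scheme retains the factor $1/2+o(1)$ known for SuperMinHash.

**Theorem 3.** *For $k\ge k_0$ and $\delta>0$,*

$$\Pr(|\hat R_b-R|\ge\delta)\le4\exp\Big(-\frac{k\delta^2}{32\sigma_b^2+6m\delta}\Big)+\exp\Big(-\frac k{m^5}\Big).$$

*The same bound holds for $\hat R$, with $R(1-R)$ in place of $\sigma_b^2$.*

By (2), $m\le w^3$ and the last term is at most $e^{-\sqrt k}$. The first term has Gaussian form for $\delta\le\sigma_b^2/m$.

### 3.1. Reduction to Sampling without Replacement

Let $W_{x,r}\in[0,m]$ be the number of bins whose winner for $U$ belongs to batch $(x,r)$. These counts sum to $k$, and

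$$X:=k\hat R=\sum_r\sum_{x\in A}W_{x,r}.$$

Let $\bar W_r$ be the average of $W_{x,r}$ over $x\in U$. Define

$$V_r=\sum_{x\in U}(W_{x,r}-\bar W_r)^2,\qquad V=\sum_rV_r,\qquad \phi=\frac f{f-1}\cdot\frac{\mathbb EV}k.$$

**Lemma 2.** *Let $A_0,A_1,\dots$ be independent uniform subsets of $U$ of size $|A|$, independent of the batches. Then $X-Rk$ has the same distribution as*

$$\sum_r\sum_{x\in A_r}(W_{x,r}-\bar W_r).\tag{4}$$

*In particular, $\operatorname{Var}X=\phi kR(1-R)$.*

*Proof.* In each round, redistribute the batches among the elements of $U$ by an independent uniform permutation. This preserves their joint distribution and leaves the winning darts unchanged. It turns $X$ into $\sum_r\sum_{x\in A_r}W_{x,r}$. Since $\sum_r|A|\bar W_r=Rk$, we obtain (4).

Given the counts, the rounds in (4) are independent and centered. By the variance formula for sampling without replacement, round $r$ has variance $R(1-R)\frac f{f-1}V_r$. ∎

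### 3.2. Variance

Fix $x\in U$. A dart of batch $(x,r)$ at time $rm+z$ competes with $fr$ batches from earlier rounds and $f-1$ batches from its own round. By Lemma 1(a), its probability of winning, given its own batch, is

$$p_r(z)=(1-m/k)^{fr}(1-z/k)^{f-1}.$$

Define $p$ on $[0,\infty)$ by $p(rm+z)=p_r(z)$ for $0\le z<m$, and put $G_r(u)=\sum_{t<m}p_r(t+u)$. Then $\mathbb EW_{x,r}=\mathbb EG_r(u)$. By symmetry,

$$\int_0^\infty p=\sum_r\mathbb EW_{x,r}=k/f.$$

**Lemma 3.** *Conditionally on batch $(x,r)$, with key $u$,*

$$\mathbb E[W_{x,r}(W_{x,r}-1)]\le\sum_{s\ne t}p_r(s+u)\,p_r(t+u)+\frac8g\sum_{t=1}^{m-1}p_r(t+u).$$

*Proof.* Fix darts $s<t$ of the batch, and write $\kappa=\kappa(\Delta_t-\Delta_s)\le1/2$. Consider one competing batch. Let $q$ be the probability that it reaches the bin of dart $s$ before that dart does. Define $q'$ likewise for dart $t$. Both are at most $m/k$, so $(1-q)(1-q')\ge1/2$.

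The event that a specified dart of the competitor beats dart $s$ is independent of the competitor's strides. By Lemma 1(c), the competitor therefore beats both darts with probability at most $\kappa q$. It beats neither with probability at most

$$(1-q)(1-q')+\kappa q\le(1-q)(1-q')(1+2\kappa q)\le(1-q)^{1-2\kappa}(1-q').$$

Multiply over the independent competitors. Both darts win with probability at most

$$p_r(s+u)^{1-2\kappa}\,p_r(t+u)\le\big(p_r(s+u)+2\kappa\big)\,p_r(t+u),$$

where we used the weighted AM–GM inequality. Sum over $s<t$, apply the second part of Lemma 1(c), and double. ∎

*Proof of Theorem 2.* For distinct $x,x'\in U$, exchangeability gives

$$\mathbb EV_r=(f-1)\big(\operatorname{Var}W_{x,r}-\operatorname{Cov}(W_{x,r},W_{x',r})\big),\qquad \mathbb EV_r\le f\operatorname{Var}W_{x,r}.\tag{5}$$

The inequality holds because replacing $\bar W_r$ by $\mathbb EW_{x,r}$ can only increase $V_r$. Put $\Lambda=\frac fk\sum_r\operatorname{Var}W_{x,r}$, so that $\phi\le\frac f{f-1}\Lambda$.

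**Case $f\le k$.** Lemma 3 yields

$$\sum_r\operatorname{Var}W_{x,r}\le\Big(1+\frac8g\Big)\frac kf-\int_0^\infty p^2+\sum_r\operatorname{Var}G_r(u).$$

The function $G_r$ is decreasing, and

$$G_r(0)-G_r(1)=p_r(0)-p_r(m)\le p_r(0)-p_{r+1}(0).$$

The lengths of the ranges of the $G_r$ thus sum to at most 1, so $\sum_r\operatorname{Var}G_r(u)\le1/4$.

For $0\le y\le m$ we have $\ln(1-y/k)\ge-y/(k-m)$. Hence $p(z)\ge e^{-fz/(k-m)}$ and $\int p^2\ge(k-m)/(2f)$. Using $m/(2k)\le1/g$, we get

$$\Lambda\le\frac12+\frac f{4k}+\frac9g\le1-\frac1g.\tag{6}$$

It remains to show $\phi\le\Lambda+1/g$. For $f>g$ this follows from $\phi\le\frac f{f-1}\Lambda$ and $\Lambda\le1$.

For $f\le g$, let $W'_{x,r}\ge W_{x,r}$ count the darts of $(x,r)$ whose bins were missed in all earlier rounds. Given those rounds, $W'_{x,r}$ and $W'_{x',r}$ are independent and identically distributed. Therefore

$$\mathbb E[W'_{x,r}W'_{x',r}]\ge(\mathbb EW'_{x,r})^2\ge(\mathbb EW_{x,r})^2.$$

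All these counts lie in $[0,m]$, so

$$-\operatorname{Cov}(W_{x,r},W_{x',r})\le2m\,\mathbb E[W'_{x,r}-W_{x,r}]\le2m^2\big(p_r(0)-p_{r+1}(0)\big).$$

Summing the identity in (5) gives $\phi\le\Lambda+2fm^2/k$. This is at most $\Lambda+1/g$, since $2fgm^2\le2m^4\le k$.

**Case $f>k$.** Put $\theta=(f-1)/k\ge1$, so that $p(z)\le e^{-\theta z}$. By Lemma 3,

$$\sum_r\mathbb E[W_{x,r}(W_{x,r}-1)]\le2\sum_{l\ge1}\int_0^\infty e^{-\theta(2z+l)}dz+\frac8g\int_1^\infty e^{-\theta z}dz\le\frac{1+8/g}{\theta(e^\theta-1)}.$$

We have $e^\theta-1\ge(e-1)\theta$ and $1/(e-1)<0.59$. As $g$ and $f$ are large, the last expression is at most $0.6(k/f)^2$. Also,

$$\mathbb EW_{x,0}=\frac kf\big(1-(1-m/k)^f\big)\ge\frac kf(1-e^{-m})\ge0.9\,\frac kf.$$

Consequently $\sum_r\operatorname{Var}W_{x,r}\le k/f-0.2(k/f)^2\le k/f-k/f^2$. Thus $\Lambda\le1-1/f$ and $\phi\le1$.

**Fingerprints.** Write $k\hat R_b=X+\Xi$, where

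$$\Xi=\sum_{j:\,\mathcal H_j(S_1)\ne\mathcal H_j(S_2)}\frac{1\{\mathcal B_j(S_1)=\mathcal B_j(S_2)\}-2^{-b}}{1-2^{-b}}.$$

Condition on all offsets, strides and keys. Reveal the seeds of the finitely many relevant batches one at a time. Each term of $\Xi$ compares darts from two different batches, and we charge it to the batch revealed later.

The terms charged to one batch use distinct darts of that batch. Given the earlier seeds, they are therefore pairwise independent. Each is centered, lies in $[-1,1]$, and has variance $1/(2^b-1)$. So $\Xi$ is the final value of a mean-zero martingale, with increments bounded by $m$ and conditional variances summing to

$$\frac{k-X}{2^b-1}.\tag{7}$$

In particular, $\Xi$ is uncorrelated with $X$, and $\operatorname{Var}\Xi=k(1-R)/(2^b-1)$. Together with Lemma 2, this proves the theorem. ∎

### 3.3. Tail Bounds

We use three standard inequalities.

- **Bernstein and Freedman** (Freedman, 1975). Suppose a mean-zero martingale has increments at most $m$ in absolute value and conditional variances summing to at most $v$. Its final value has absolute value at least $y$ with probability at most $2\exp(-y^2/(2v+2my/3))$.
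- **Hoeffding** (1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
- **McDiarmid** (1989). Suppose a function of $s$ independent variables changes by at most $c$ when one variable changes. It exceeds its mean by $y$ with probability at most $\exp(-2y^2/(sc^2))$.

**Lemma 4.** $\Pr(V>2k)\le\exp(-k/m^5)$.

*Proof.* Put $\zeta=\ln(2m)$. First suppose $f\ge k\zeta$, and let $Y$ count the bins missed in slot 0. A batch has at most one dart in that slot, so

$$V\le\sum_{x,r}W_{x,r}^2\le k+m\sum_{x,r}(W_{x,r}-1)_+\le k+mY.$$

Any $i$ given bins are all missed with probability $(1-i/k)^f\le(2m)^{-i}$. Summing over subsets of bins gives $\mathbb E2^Y\le e^{k/(2m)}$. By Markov's inequality, $\Pr(Y>k/m)\le e^{-k/(6m)}$, which suffices.

Now suppose $f<k\zeta$. Put $r_1=\lceil k\zeta/(fm)\rceil$, and let $Y$ count the bins missed in all rounds $r<r_1$. Then

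$$V\le\Psi:=\sum_{r<r_1}V_r+mY.$$

Theorem 2 gives $\mathbb EV\le k$, and Lemma 1(b) gives $\mathbb EY\le k/(2m)$. Hence $\mathbb E\Psi\le3k/2$.

The variable $\Psi$ depends on $fr_1\le2k\zeta$ batches. Changing one batch affects at most $2m$ bins. It changes the vector $(W_{x,r})_{r<r_1}$ by at most $4m$ in $\ell_1$ norm, and it changes $Y$ by at most $m$. The partial derivatives of $V_r$ are at most $2m$ in absolute value on $[0,m]^f$. So $\Psi$ changes by at most $9m^2$, and McDiarmid's inequality gives

$$\Pr(\Psi>2k)\le\exp\big(-k/(324\zeta m^4)\big)\le\exp(-k/m^5).\qquad∎$$

*Proof of Theorem 3.* Put $y=k\delta/2$, and condition in (4) on counts with $V\le2k$. Replacing every $A_r$ by its complement only changes the sign of (4). We may therefore take the samples to have size $f\min(R,1-R)$.

With replacement, (4) would be a sum of independent centered terms bounded by $m$, with total variance $\min(R,1-R)V\le4kR(1-R)$. Bernstein's bound is derived from the moment generating function, so Hoeffding's comparison transfers it to (4). With Lemma 4, we obtain

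$$\Pr(|X-Rk|\ge y)\le2\exp\Big(-\frac{k\delta^2}{32R(1-R)+4m\delta/3}\Big)+e^{-k/m^5}.$$

This proves the claim for $\hat R$.

Next, condition on offsets, strides and keys for which $|X-Rk|<y$. Then (7) is at most $k\sigma_b^2+y$. Freedman's inequality bounds the conditional probability of $|\Xi|\ge y$ by

$$2\exp\Big(-\frac{k\delta^2}{8\sigma_b^2+4\delta+4m\delta/3}\Big).$$

Adding the two bounds proves the claim for $\hat R_b$. ∎

## 4. Computing the Packed Sketch

The definition of the hash values does not depend on $d$. The algorithm uses $d$ only to decide how to evaluate them.

### 4.1. Random Bits and Large Sets

Put $\ell=\lceil200\log_2\nu\rceil$. We obtain each of $o,\alpha,\beta$ by scaling and rounding down a uniform real. The *head* of a batch consists of the first $\ell$ bits of these three reals and of $u$, together with $\gamma,\gamma'$. We lay out the heads of $(x,0),(x,1),\dots$ consecutively in the random words addressed by $x$. The remaining bits have separate addresses and are read on demand.

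Finding an exact offset or stride takes $O(1)$ expected time. So does reading enough of a key to separate it from all other keys of $S$ in its round. Both bounds hold conditionally on all heads, offsets and strides. Indeed, under this conditioning each real is uniform on an interval of length at least $2^{-O(w)}$, and more than $i$ words are needed with probability at most $2^{-(i-O(1))w}$.

Which batches and darts the algorithm processes depends only on the conditioned data. We may therefore charge $O(1)$ for each such operation. By Lemma 1(b), round numbers too large for $O(1)$ words contribute only $O(1)$ to the expected time.

If $d\ge k\ln k$, we simply throw the darts slot by slot, and stop after the first slot by which all bins have been hit. By Lemma 1(b), more than $s$ slots are needed with probability at most $k^{1-s}$. The expected time is $O(d+k)=O(d)$. From now on, assume $d<k\ln k$.

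### 4.2. Records and Tables

Put

$$\tau=200\ln\nu,\qquad T=\lceil\tau k/d\rceil,\qquad r_0=\lceil T/m\rceil.$$

A dart is *early* if its slot is less than $T$. The numbers of batches and windows of $S$ that contain early darts are, respectively,

$$dr_0\le d+\tau k/m\qquad\text{and}\qquad d\lceil T/g\rceil\le d+\tau k/g.\tag{8}$$

Cut the bins into $\lfloor k/n\rfloor$ consecutive *segments*, with lengths in $[n,2n)$. There are at most $1+k/w$ segments, and a short sketch has just one. The arc of a batch meets at most two segments.

Each segment receives one *record* for every batch $(x,r)$ with $x\in S$ and $r<r_0$ whose arc meets it. The record holds $\gamma,\gamma'$ and seven fields of $\ell$ bits:

- a name from which $x$ can be recovered;
- a stamp which orders the rounds within this segment's list;
- the number of early darts in the batch;
- an integer in $(-n,2n)$ congruent modulo $k$ to $o$ minus the first bin of the segment;
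- the two strides;
- the first $\ell$ bits of the key.

A record has $\rho=7\ell+2b'=O(\log\nu+b)$ bits. Lists of records are stored packed, and a *chunk* is a list of at most $\lambda=\lfloor\varepsilon w/(2\rho)\rfloor$ records. Our assumption on $b$ gives $\lambda=\Theta(w/\rho)=\Omega(\log^{14}w)$. Since $\tau g^4=O(\log^{13}w)$ and $w$ is large,

$$\lambda\ge12\tau g^4,\qquad\lambda\ge g\log_2\nu,\qquad\lambda\ge\log_2w.\tag{9}$$

Every table below is indexed by at most $\lambda$ records or heads, together with $O(\log w)$ further bits. By (2), each entry has size $w^{O(1)}$ and can be computed directly in $w^{O(1)}$ time. All tables thus take $2^{\varepsilon w/2}w^{O(1)}=O(2^{\varepsilon w})$ time and space. A lookup returns a pointer to its entry. One of the tables evaluates the fingerprint of a single dart.

### 4.3. The Algorithm

Steps 1 and 2 may mark a segment as *failed*. Step 3 recomputes the failed segments.

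**Step 1: Build the lists.** For a long sketch, go through the batches with $r<r_0$ in order of $r$, and append their records to the appropriate lists. The name is the record's position in its list, and a side array maps it to $x$. The stamp is the rank of $r$ among the rounds in that list. A segment fails if it receives at least $2^\ell$ records.

For a short sketch, the name is the position of $x$ in the input and the stamp is $r$. Both fit, because $d\le\nu^{22}$ and $T\le\tau\nu^{21}+1$. For each $x$, convert its first $r_0$ heads into records, $\lambda$ per lookup. The additional arguments are the name, the first round of the chunk, and $T$. The stride $\alpha$ is unused. The segment fails if some head does not determine $o$ and $\beta$.

**Step 2: Fill the segments.** The *priority* of dart $t$ is the triple (stamp, $t$, key prefix), ordered lexicographically. A bin is *resolved* if it has an early dart and the least priority of its early darts is attained only once.

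For each segment that has not failed, call the following procedure on the whole segment and its list. In $\mathrm{Fill}(I,\mathcal L)$, $I$ is an interval of the segment and $\mathcal L$ is a packed list.

1. If $|\mathcal L|\le\lambda$, make one lookup. It either reports an unresolved bin of $I$ or gives the packed fingerprints of the least-priority early darts in all bins of $I$. Copy these to the output.
2. Otherwise, if $|I|=1$, make one lookup per chunk. It gives the least priority of an early dart of that chunk in the bin, if there is one, together with its fingerprint and whether it is tied. Combine the answers.
3. Otherwise, split $I$ into two halves. For each half, keep the records having an early dart in it, using one lookup per chunk, and recurse.

The segment fails if an unresolved bin is found.

**Step 3: Repair.** Declare the failed segments *open*, and allocate an unpacked array for each. While an open segment remains, process the rounds $r=0,1,\dots$ in turn.

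In round $r$, compute the offset of $(x,r)$ for every $x\in S$. If the arc meets an open segment, throw all $m$ darts, keeping the earliest dart in each bin of an open segment. At the end of the round, close the segments whose bins have all been hit, and write their fingerprints. A counter per segment identifies these segments without scanning.

**Lemma 5.** *The algorithm outputs $\mathcal B_0(S),\dots,\mathcal B_{k-1}(S)$. A given segment fails with probability at most $\nu^{-100}$. The number $Z$ of batches assigned to its list satisfies $\mathbb EZ^2\le2\nu^{46}$.*

*Proof.* If a bin has an early dart, its winner is early and belongs to a listed batch. A strictly smaller priority implies a strictly earlier time. So Step 2 finds the winner of every resolved bin. Step 3 follows the definition directly, and later rounds cannot change a closed segment.

An arc meets a given segment with probability at most $3n/k$. By (2) and (8), $\mathbb EZ\le3n(\ln k+\tau)\le\nu^{23}$. Since $Z$ is a sum of independent indicators, $\mathbb EZ^2\le2\nu^{46}$.

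A failure requires one of four events.

- Some bin has no early dart. By Lemma 1(b), this has probability at most $2ne^{-\tau}$.
- Two records have the same key prefix. Keys are independent of offsets, so this has probability at most $2^{-\ell}\,\mathbb EZ^2$.
- The list overflows. This has probability at most $2^{-\ell}\,\mathbb EZ$.
- The sketch is short and some head leaves $o$ or $\beta$ undetermined. This has probability at most $(k+g^3)2^{-\ell}\,\mathbb EZ\le2\nu^{44}2^{-\ell}$.

Both $e^{-\tau}$ and $2^{-\ell}$ are at most $\nu^{-200}$, so the sum is at most $\nu^{-100}$. ∎

## 5. Reduction in Computation Cost

### 5.1. Cost of Hashing a Set

*Proof of Theorem 1(iii).* The definitions of $g$, $\tau$ and $\lambda$, together with (9), give

$$\Big(d+\frac{\tau k}g\Big)\frac{\log\nu}\lambda=O\Big(d+\frac{k\log^2\nu\,(\log\nu+b)}{gw}\Big)=O\Big(d+\frac{kb}w\Big).\tag{10}$$

**Step 1.** For a long sketch, the cost is $O(dr_0+k/n)$. This is $O(d+k/w)$ by (8), since $m\ge w^2$. For a short sketch, the cost is $O(d+dr_0/\lambda)$, which is covered by (8) and (10).

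**Step 2.** Call an invocation of Fill *heavy* if $|\mathcal L|>\lambda$. It costs $O(|\mathcal L|/\lambda)$, excluding recursive calls.

Every other invocation costs $O(1+|I|b/w)$. The intervals of these invocations are disjoint, and their constant terms can be charged to a heavy parent or to the segment. It therefore suffices to bound $\sum|\mathcal L|/\lambda$ over the heavy invocations.

The root lists have total length at most $2dr_0$, which is covered by (8) and (10). For a non-root interval $I$ of the complete halving tree, let $\mathcal L_I$ be the set of batches having an early dart in $I$. If Fill reaches $I$, this is exactly its list. The trees have depth $O(\log\nu)$, and the intervals at any one depth are disjoint. We distinguish three cases.

- *Intervals with $|I|\ge g^4$.* A window lies within $g^4$ cyclically consecutive bins, so it meets at most two such intervals at each depth. By (8), their lists have total length $O((d+\tau k/g)\log\nu)$. Now apply (10).
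- *Intervals with $|I|<g^4$, when $T\le g$.* There are at most $dg$ early darts. The lists have total length $O(dg\log\nu)$, and the cost is $O(d)$ by (9).
- *Intervals with $|I|<g^4$, when $T>g$.* Here $T\le2\tau k/d$. The size $|\mathcal L_I|$ is a sum of independent indicators with mean $\mu\le|I|dT/k\le2\tau g^4\le\lambda/6$. For integers $i\ge\lambda$, we have $\Pr(|\mathcal L_I|\ge i)\le\mu^i/i!\le(e\mu/i)^i\le2^{-i}$. The expected contribution of $I$ is thus $O(2^{-\lambda})$. There are fewer than $2k$ intervals, so the total is $O(k/w)$ by (9).

**Step 3, scanning offsets.** Let $r^*$ be the number of rounds that $S$ needs to hit all bins. Scanning costs $O(dr^*)$. Lemma 1(b) gives $\Pr(r^*>r)\le ke^{-rdm/k}$, and hence

$$\sqrt{\mathbb E(dr^*)^2}=O\big(d+(k/m)\ln k\big).$$

For a long sketch this is $O(d+k/w)$, since $m\ge w^2$ and $\ln k\le w$. For a short sketch it is $O(\nu^{22})$, but it is paid only if the single segment fails. Cauchy–Schwarz and Lemma 5 then bound the expected cost by $O(\nu^{22}\nu^{-50})=O(1)$.

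**Step 3, throwing darts.** For one failed segment, allocation, output and the darts of rounds $r<r_0$ cost $O(n+mZ)$. This quantity has root mean square $O(\nu^{26})$. By Cauchy–Schwarz and Lemma 5, the expected cost is $O(1)$ per segment.

A batch of round $r\ge r_0$ is thrown only if its arc meets a segment containing a bin missed in all earlier rounds. Its offset is independent of those rounds, and the segments it meets contain at most $4n$ bins. By Lemma 1(b), it is thrown with probability at most $4ne^{-rdm/k}$.

Since $r_0dm/k\ge\tau$, the expected number of darts thrown in these rounds is at most

$$4ndm\sum_{r\ge r_0}e^{-rdm/k}\le4ndm\,e^{-\tau}\Big(1+\frac k{dm}\Big)=4n\nu^{-200}(dm+k).$$

Here $nm\le\nu^{24}$. Moreover, $k\le\nu^{21}$ for a short sketch and $\nu=w$ for a long one. In both cases the bound is $O(d+k/w)$.

Adding the three steps gives $O(d+kb/w)$.

To obtain the full values $\mathcal H_j(S)$, let the tables return the names of the winners, and let Step 3 keep the winning elements. Copying and decoding the names adds $O(k)$ time. ∎

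### 5.2. Re-ranking and Pre-processing Costs

Near neighbor systems often re-rank retrieved candidates using stored sketches. Two packed sketches are compared in $O(1+kb/w)$ time, by an exclusive-or followed by table lookups which count the zero fields.

Under the assumptions of Theorem 1, hashing a query and estimating its resemblance to $c\ge1$ candidates therefore takes $O(d+c(1+kb/w))$ expected time. Up to a constant factor, hashing costs no more than reading the query and making one comparison. Likewise, sketching $N$ sets of average size $d$ takes $O(Nd+Nkb/w)$ expected time once the tables are built.

These bounds concern estimation. The coordinates of a sketch are dependent, and we do not claim that $K$ of them collide jointly with probability $R^K$.

## 6. Conclusion

Rotation gave exact minwise collision probabilities at constant cost per hash value. Strided rotation gives them at constant expected cost per word of input and output, with variance at most that of independent hashing. The result assumes a word RAM with fully random hashing and tables of size $O(2^{\varepsilon w})$. It holds for every sketch length and for $b=O(w/\log^{14}w)$.

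We leave open whether the same time bound can be reached without tables, for all $b\le w$, or together with full Chernoff bounds.
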